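# Limits of local correlation maximization: the best rate of locally list-decodable binary codes is $\epsilon^3$, up to a logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy compressive sensing algorithms search for columns of the sensing matrix that correlate with a given vector. Dai, Milenkovic and Pham proposed using codewords as columns and replacing this search by a few iterations of list-decoding belief propagation. We determine, up to a logarithmic factor, how many rows any such local search requires.

Consider an $m\times N$ sign matrix of coherence at most $\mu$. A decoder receives an arbitrary sign vector and produces $L$ candidate column indices, reading $\ell$ entries for each bit of each candidate. Every column with correlation at least $\epsilon$ must, with probability at least $2/3$, have 90% of its index bits recovered by some candidate. For fixed $\epsilon,\mu\le 1/25$ and $\ell\log(2L)=o(\log N)$, we prove that the best asymptotic rate $(\log N)/m$ lies between constant multiples of $R^*$ and $R^*\log(1/R^*)$, where
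$$R^*=\min\{\mu^2,\ \mu\epsilon^2,\ \epsilon^3\}.$$
The upper bound allows nonlinear codes, adaptive queries and unlimited computation. With no assumption on coherence, it shows that every binary code with such a decoder has rate $O(\epsilon^3\log(1/\epsilon))$, whereas the list-decoding capacity is of order $\epsilon^2$.

**Keywords:** belief propagation, coherence, compressive sensing, correlation maximization, local list decoding, restricted isometry property.

## 1 Introduction

Compressive sensing (CS) seeks to recover a $K$-sparse vector $\mathbf x\in\mathbb R^N$ from $m\ll N$ linear measurements
$$\mathbf y=\mathbf\Phi\mathbf x .$$
Recovery is guaranteed when $\mathbf\Phi$ has small coherence or, more generally, the restricted isometry property (RIP). Greedy methods such as Orthogonal Matching Pursuit and Subspace Pursuit repeatedly look for columns that correlate strongly with a residual vector. Performed exhaustively, this step costs $N$ inner products.

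Dai, Milenkovic and Pham [1] take the columns to be the $\pm1$ images of the words of a low-density parity-check (LDPC) code. Their design target is coherence $1/(2K)$ with $O(K^2\log N)$ rows. Correlation maximization then becomes a decoding problem, for which they propose list-decoding, reinforced and multiple-basis versions of belief propagation (BP). The running time is logarithmic in $N$ when the number of iterations is fixed. Their evidence for the accuracy of these decoders comes from simulations.

We ask how far this approach could be taken with better codes and better decoders. A fixed number of BP iterations is a *local* computation: each output bit depends on few entries of the input. We assume nothing else about the decoder.

Our main result, Theorem 3, gives the trade-off between the rate, the coherence $\mu$, and the smallest correlation $\epsilon$ that a local decoder detects on worst-case inputs. For fixed small $\epsilon$ and $\mu$, it takes the following form up to a logarithmic factor.

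| Coherence | Rows, exhaustive search | Rows, local search |
|---|---|---|
| $\mu\le\epsilon^2$ | $\mu^{-2}\log N$ | $\mu^{-2}\log N$ |
| $\epsilon^2\le\mu\le\epsilon$ | $\mu^{-2}\log N$ | $\mu^{-1}\epsilon^{-2}\log N$ |
| $\mu\ge\epsilon$, or unconstrained | $\epsilon^{-2}\log N$ | $\epsilon^{-3}\log N$ |

A column in an equal-weight superposition of $K$ columns has correlation about $K^{-1/2}$ with it. The design point of [1] therefore lies at the corner $\mu\approx\epsilon^2$. With that coherence and that order of rows, a local decoder can reach correlation $K^{-1/2}$, and none can go below order $(K\log K)^{-1/2}$. We also show that, under the RIP, local recovery from measurements with a constant relative noise level needs $\Omega(K^{3/2}\log N/\log K)$ rows.

We next place these results in the coding literature. Concatenation gives efficiently list-decodable binary codes of rate $\Omega(\epsilon^3)$ [2], a factor $\epsilon$ short of capacity. Over sufficiently large constant alphabets, Hemenway, Ron-Zewi and Wootters [3] showed that local list decoding is compatible with approaching capacity. Our bound shows that over the binary alphabet locality forces the exponent $3$, for every code.

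The closest earlier lower bounds concern much smaller numbers of queries. Write $s=\log N$ for the message length. Ron-Zewi, Shaltiel and Varma [4] show that $\Omega(\epsilon^{-2})$ queries are needed when $\epsilon$ is not too small, even at very low rate. Dikstein, Hopkins, Impagliazzo and Pitassi [5] show that $\Omega(\log s/(\epsilon\log(1/R)))$ queries are needed for locally computable codes of rate $R$. Neither result excludes rate $\Theta(\epsilon^2)$ with $\sqrt s$ queries. At that rate, with $\epsilon$ small and fixed and lists of size $\mathrm{poly}(1/\epsilon)$, we show that a decoder must read an $\Omega(1/\log^2(1/\epsilon))$ fraction of its input per output bit.

The proof uses noisy superpositions of two columns. We show that a local algorithm cannot distinguish a suitable mixture of them from a distribution spread over a large part of the cube. That distribution is obtained by squaring a truncated likelihood ratio. Truncated likelihood ratios, and their analysis through overlaps, come from the low-degree method [6, 7]. Replacing a distribution by an indistinguishable dense one is the theme of dense model theorems [8]. Our argument is unconditional and uses no hardness conjecture.

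Section 2 defines local decoders and relates them to BP. Section 3 states the main theorem and proves the lower bounds. Section 4 gives the matching construction and its decoding algorithm, and Section 5 concludes. The main lemma is proved in the Appendix.

## 2 Sign Matrices and Local Decoders

Throughout, $\log$ has base two, $N=2^s$, and $\kappa$ and $C$ denote positive absolute constants whose values may change between statements.

A *sign matrix* $\mathbf\Phi$ has columns $\mathbf c_a/\sqrt m$, where $\mathbf c_a\in\{\pm1\}^m$ and $a\in\{0,1\}^s$. The map $a\mapsto\mathbf c_a$ is an arbitrary binary code of rate $s/m$. The coherence of $\mathbf\Phi$ is $\max_{a\ne b}|\langle\mathbf c_a,\mathbf c_b\rangle|/m$. Its RIP constant $\delta_K$ is the largest spectral norm of $\mathbf\Phi_I^*\mathbf\Phi_I-\mathbf I$ over sets $I$ of at most $K$ columns. The zero codeword is omitted in [1]; restoring it does not change the coherence of a linear code of dimension at least two.

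**Definition 1.** Let $\ell,L\ge1$. An *$(\ell,L)$-local decoder* draws a random seed independently of its input $\mathbf y$ and defines candidates $\hat a^1,\dots,\hat a^L\in\{0,1\}^s$. Given the seed, each bit of each candidate is computed by a deterministic procedure that reads at most $\ell$ entries of $\mathbf y$, possibly adaptively. The decoder *finds* $a$ if some candidate is within Hamming distance $s/10$ of $a$.

**Definition 2.** A decoder has *level* $\epsilon$ if, for every $\mathbf y\in\{\pm1\}^m$ and every $a$ with $\langle\mathbf y,\mathbf c_a\rangle\ge\epsilon m$, it finds $a$ with probability at least $2/3$.

**Remark 1.** This is approximate local list decoding from a fraction $(1-\epsilon)/2$ of errors [3, 5]. An exact local list decoder, which gets each bit right with probability $2/3$, meets the definition after a constant number of repetitions, by Markov's inequality. Our lower bounds therefore apply to exact decoders too.

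**Remark 2.** Index the words of a linear code by their values on an information set, and let the parity-check matrix have column and row weights at most $w_c$ and $w_r$. After $T$ iterations of BP or reinforced BP with a fixed channel parameter, each decision depends on at most $(w_cw_r)^T$ input entries.

The biased list decoder of [1] runs BP on $\mathbf y$, on an entrywise modification of $\mathbf y$, and on versions with one further coordinate forced to a sign. Listing all possibilities gives $L\le2m+2$, and its selection by correlation only discards candidates. Using several sparse parity-check matrices multiplies $L$ by their number. Hence, when $m=O(s)$, these decoders satisfy $\ell\log(2L)=o(s)$ for up to $0.9\log s/\log(w_cw_r)$ iterations.

We use two known results.

**Theorem 1** (Alon [9]). *If $N$ unit vectors in $\mathbb R^m$ have coherence at most $\mu$, where $N^{-1/2}\le\mu<1/4$, then $m\ge\kappa\log N/(\mu^2\log(1/\mu))$.*

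**Theorem 2** (Bonami; see [10, Section 9.1]). *If $F$ is a real polynomial of degree at most $p$ and $\mathbf y$ is uniform on $\{\pm1\}^m$, then $\mathbb E F(\mathbf y)^4\le9^p(\mathbb EF(\mathbf y)^2)^2$.*

## 3 Lower Bounds on the Number of Measurements

**Theorem 3.** *Fix $\epsilon,\mu\in(0,1/25]$ and put $R^*=\min\{\mu^2,\mu\epsilon^2,\epsilon^3\}$.*

*(a) Consider sign matrices with $s\to\infty$ and coherence at most $\mu$ that have $(\ell,L)$-local decoders of level $\epsilon$ with $\ell\log(2L)=o(s)$. Then*
$$\limsup\frac sm\le C\,R^*\log\frac1{R^*}.$$
*Without the coherence assumption, the same holds with $\epsilon^3$ in place of $R^*$.*

*(b) For all sufficiently large $s$ there is a linear code of rate at least $\kappa R^*$ and coherence at most $\mu$ that has a decoder of level $\epsilon$ with $\ell=O_{\epsilon,\mu}(\sqrt s)$ and $L=O_{\epsilon,\mu}(1)$.*

Part (a) follows from the non-asymptotic bounds below. Part (b) is proved in Section 4.

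### 3.1 Superpositions of Two Columns

Let $\theta>0$ and $\theta^2\le\mu\le1/4$. Call a pair $(a,b)$ *good* if $|\langle\mathbf c_a,\mathbf c_b\rangle|\le\mu m$, and *bad* otherwise. Let $W_{a,b}$ be the law of a vector $\mathbf y\in\{\pm1\}^m$ with independent entries and
$$\mathbb E\,\mathbf y=\frac{\theta}{1+\theta^2}\,(\mathbf c_a+\mathbf c_b).$$

**Proposition 1.** *Suppose that for every $a$ there are at most $N^{0.48}$ indices $b$ with $(a,b)$ bad. Suppose also that, for every good pair, an $(\ell,L)$-local decoder given $\mathbf y\sim W_{a,b}$ finds at least one of $a,b$ with probability at least $1/2$. Then*
$$\theta^2\mu m+(1+\theta^2\ell)\log(2L)\ \ge\ \frac{\kappa\,s}{\log(1/\mu)}.\tag{1}$$

**Remark 3.** Take the parameters of [1]: coherence at most $\mu=1/(2K)$ and $m=\Theta(K^2s)$, with $K\ge2$ fixed. By Hoeffding's inequality and a union bound, exhaustive correlation maximization returns $a$ or $b$ with high probability once $\theta^2m\ge Cs$, that is, for $\theta^2$ of order $K^{-2}$. By (1), the decoders of Remark 2 need $\theta^2$ of order at least $1/(K\log K)$.

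The proof rests on the following lemma. It says that a local test which accepts these superpositions must accept many other vectors.

**Lemma 1.** *Let $f(\mathbf y)$ be the acceptance probability of a randomized algorithm that reads at most $d$ entries of $\mathbf y\in\{\pm1\}^m$, possibly adaptively. Let*
$$\lambda\ge\max\{1,\ \theta^2(\mu m+d)\},\qquad e^{-\lambda}\le\alpha\le1.$$
*Let $A$ be a nonempty set of indices such that at most a fraction $\mu^{40\lambda}$ of the pairs in $A\times A$ are bad. If $\mathbb E_{W_{a,b}}f\ge\alpha$ for every good pair in $A\times A$, then a uniform $\mathbf y$ satisfies*
$$\Pr\big(f(\mathbf y)>\alpha/2\big)\ge e^{-73\lambda}.$$

**Proof of Lemma 1:** See the Appendix.

**Proof of Proposition 1:** Set
$$t=\lceil50\ln(16L)\rceil,\qquad\alpha=\frac1{4L},\qquad\lambda=\theta^2(\mu m+t\ell)+\ln(16L).$$
Since $\lambda$ is at most a constant times the left side of (1), it suffices to prove that $\lambda\ge s/(4000\log(1/\mu))$. Suppose this fails. Then $s>50$, because $\lambda\ge1$, and $\mu^{40\lambda}>2^{-s/100}$.

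Let $h=\lceil s/2\rceil$. For $\pi\in\{0,1\}^h$, let $A_\pi$ be the set of indices with prefix $\pi$. The fraction of bad pairs in $A_\pi\times A_\pi$ is at most
$$2^{0.48s-(s-1)/2}\le2^{-s/100}<\mu^{40\lambda}.$$

Define a test as follows. Draw the decoder's seed, a uniform $j\in\{1,\dots,L\}$, and $t$ independent uniform positions in $\{1,\dots,h\}$. Compute $\hat a^j$ at these positions, and accept if it differs from $\pi$ in at most $0.3t$ of them. The test reads at most $t\ell$ entries. Denote its acceptance probability by $f_\pi$.

If $\hat a^j$ is within distance $s/10$ of a member of $A_\pi$, its prefix differs from $\pi$ in at most $0.2h$ places. By Hoeffding's inequality, the test then rejects with probability at most $e^{-t/50}\le1/(16L)$. Thus every good pair in $A_\pi\times A_\pi$ satisfies
$$\mathbb E_{W_{a,b}}f_\pi\ge\frac12\cdot\frac1L\cdot\frac{15}{16}\ge\alpha .$$
Lemma 1 now gives, for every $\pi$ and uniform $\mathbf y$,
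$$\Pr\big(f_\pi(\mathbf y)>\alpha/2\big)\ge e^{-73\lambda}.\tag{2}$$

Let $g_\pi(\mathbf y)$ be the probability, over the seed and $j$, that the prefix of $\hat a^j$ differs from $\pi$ in fewer than $0.4h$ places. Hoeffding's inequality gives
$$f_\pi\le g_\pi+e^{-t/50}\le g_\pi+\alpha/4.$$
The candidates do not depend on $\pi$. For uniform $\pi$ and any fixed $\mathbf y$, the same inequality therefore gives $\mathbb E_\pi\, g_\pi(\mathbf y)\le e^{-h/50}\le e^{-s/100}$. Averaging (2) over $\pi$ and applying Markov's inequality, we obtain
$$e^{-73\lambda}\le\Pr_{\pi,\mathbf y}\big(g_\pi(\mathbf y)>\alpha/4\big)\le16L\,e^{-s/100}\le e^{\lambda-s/100}.$$
Hence $\lambda\ge s/7400$. Since $\log(1/\mu)\ge2$, this contradicts our supposition. $\square$

### 3.2 List Decoding and Coherence

**Proposition 2.** *Let $0<\epsilon\le1/25$. If a sign matrix has an $(\ell,L)$-local decoder of level $\epsilon$, then*
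$$\epsilon^3m+(1+\epsilon^2\ell)\log(2L)\ \ge\ \frac{\kappa\,s}{\log(1/\epsilon)}.\tag{3}$$
*If its coherence is also at most $\mu$, where $25\epsilon^2\le\mu\le\epsilon$, then $\epsilon^3m$ may be replaced by $\mu\epsilon^2m$.*

**Remark 4.** In (3), $\epsilon$ may depend on $s$. The dependence on $\ell$ is optimal up to logarithmic factors: random codes of length $O(s/\epsilon^2)$ have lists of size $O(\epsilon^{-2})$, which can be computed with $\ell=m$.

**Proof of Proposition 2:** We treat both claims together, putting $\mu=\epsilon$ for the first. We may assume that $3L\le N^{0.01}$ and $N^{-0.52}\le\epsilon^2$, since otherwise the term $\log(2L)\ge1$ already gives the bound.

Let $H$ denote the binary entropy. For a fixed input and seed, the decoder finds at most $L2^{H(0.1)s}\le LN^{0.47}$ indices. Averaging over the seed, at most $\frac32LN^{0.47}$ indices $b$ satisfy $\langle\mathbf y,\mathbf c_b\rangle\ge\epsilon m$ for any given $\mathbf y$. Taking $\mathbf y=\pm\mathbf c_a$ shows that
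$$\#\{b:\ |\langle\mathbf c_a,\mathbf c_b\rangle|\ge\epsilon m\}\le N^{0.48}\quad\text{for every }a.\tag{4}$$
This is the first hypothesis of Proposition 1 when $\mu=\epsilon$. Under the coherence assumption, that hypothesis holds because only the pairs $(a,a)$ are bad.

For independent uniform $a$ and $b$, (4) also gives
$$m\le\sum_{v,v'}\big(\mathbb E_a\,c_{a,v}c_{a,v'}\big)^2=\mathbb E_{a,b}\langle\mathbf c_a,\mathbf c_b\rangle^2\le(\epsilon^2+N^{-0.52})m^2\le2\epsilon^2m^2.$$
Thus $\epsilon^2m\ge1/2$.

Put $\theta=5\epsilon$, so that $\theta^2\le\mu\le1/25$. For a good pair and $\mathbf y\sim W_{a,b}$, the variable $\langle\mathbf y,\mathbf c_a\rangle$ has variance at most $m$ and mean at least
$$\frac{\theta(1-\mu)m}{1+\theta^2}\ge4\epsilon m.$$
By Chebyshev's inequality, it falls below $\epsilon m$ with probability at most $1/(9\epsilon^2m)\le2/9$. The decoder therefore finds $a$ with probability at least $\frac79\cdot\frac23>\frac12$. Proposition 1 applies, and the claim follows because $\log(1/\mu)\le2\log(1/\epsilon)$. $\square$

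**Proof of Theorem 3(a):** The second term in (3) is $o(s)$. If $\mu\ge\epsilon$, or if the coherence is unconstrained, use (3). If $25\epsilon^2\le\mu\le\epsilon$, then $R^*=\mu\epsilon^2$, and the second claim of Proposition 2 applies. If $\mu<25\epsilon^2$, then $\mu^2/25\le R^*\le\mu^2$, and Theorem 1 applies. $\square$

### 3.3 Sparse Signals and the RIP

Proposition 1 also constrains decoders that are only required to work on noisy measurements of binary sparse signals.

**Proposition 3.** *Let $0<\sigma\le1$ and $64/\sigma^4\le K\le N^{0.48}$, and let $\mathbf\Phi$ be a sign matrix with $\delta_K<1$. Suppose that an $(\ell,L)$-local decoder, given $\mathbf\Phi\mathbf x+\mathbf e$, finds each support index of $\mathbf x$ with probability at least $2/3$. Assume this for every $\mathbf x\in\{0,1\}^N$ with $K$ ones and every random $\mathbf e$ with independent zero-mean entries of magnitude at most $\sigma\sqrt{K/m}$. Then*
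$$\frac m{\sigma^2K^{3/2}}+\Big(1+\frac\ell{\sigma^2K}\Big)\log(2L)\ \ge\ \frac{\kappa\,s}{\log K}.$$

**Remark 5.** For fixed $K$ and $\sigma$, a decoder with $\ell\log(2L)=o(s)$ thus needs $\Omega(\sigma^2K^{3/2}\log N/\log K)$ rows. The RIP alone is achieved by random linear codes with $O(K\log^2K\log N)$ rows [11].

**Proof of Proposition 3:** Put $\mu=2/\sqrt K$ and $\theta=3/(\sigma\sqrt K)$. Then $\theta^2\le\mu\le1/4$.

Suppose some $a$ formed bad pairs with $K-1$ other indices. For these $K$ columns, one row of $\mathbf\Phi_I^*\mathbf\Phi_I-\mathbf I$ would have norm greater than $\mu\sqrt{K-1}>1$, contradicting $\delta_K<1$. So each $a$ forms bad pairs with fewer than $K\le N^{0.48}$ indices.

Define a new decoder for inputs $\mathbf y\in\{\pm1\}^m$. It draws a uniform set $S$ of $K-2$ indices as part of its seed, and runs the given decoder on
$$\frac1{\sqrt m}\Big(\frac{1+\theta^2}\theta\,\mathbf y+\sum_{b'\in S}\mathbf c_{b'}\Big).$$
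Each entry of this vector requires one entry of $\mathbf y$.

Let $\mathbf y\sim W_{a,b}$ for a good pair, and note that $a\ne b$. With probability at least $1-2K/N\ge3/4$, the set $S$ avoids $a$ and $b$. The displayed vector is then $\mathbf\Phi\mathbf x+\mathbf e$, where $\mathbf x$ is the indicator of $S\cup\{a,b\}$. The entries of $\mathbf e$ are independent, have mean zero, and satisfy
$$\sqrt m\,|e_v|\le\frac{1+\theta^2}{\theta}+2\le\frac{9}{4\theta}\le\sigma\sqrt K.$$
The new decoder therefore finds $a$ with probability at least $\frac34\cdot\frac23=\frac12$, and Proposition 1 gives the claim. $\square$

## 4 A Matching Construction and Its Decoding Algorithm

**Proposition 4.** *Let $0<\epsilon^2\le\mu\le\epsilon<1$. For all sufficiently large $s$ there is a binary linear code of dimension $s$, length $m\le Cs/(\mu\epsilon^2)$ and coherence at most $\mu$ that has a decoder of level $\epsilon$ with $\ell=O_\epsilon(\sqrt s)$ and $L=O_\epsilon(1)$.*

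**Remark 6.** The ingredients are known. We use distance amplification [12], independent random inner codes [13], the list-size argument of Zyablov and Pinsker [14], and decoding from advice on a few sampled lines [15, 3]. Rate $\Omega(\epsilon^3)$ without a coherence constraint is essentially what concatenating the codes of [3] gives. The purpose of Proposition 4 is to match the lower bound for all $\mu$. We do not claim that the code is LDPC, and the decoder searches the inner codes exhaustively.

### 4.1 Sensing Matrix Construction

Choose a power of two $k$ with $4s\le k^2<16s$. Since $1-H(1/5)>1/4$, the Gilbert–Varshamov bound provides a systematic linear code $a\mapsto\mathbf p_a$ of dimension $s$, length $k^2$ and distance at least $k^2/5$. Identify its positions with the points of the plane $\mathbb F_k^2$. Set
$$D=\lceil2560/\mu\rceil,\qquad n=\lceil16k/\epsilon^2\rceil,\qquad\nu=\lceil16/\epsilon^2\rceil,\qquad J=2^\nu,\qquad t=1000D^2J.$$

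For large $s$ we have $D\le k$. Fix $D$ directions, and let $\mathcal R$ be the set of the $Dk$ lines in those directions. For each $r\in\mathcal R$, draw an independent uniform matrix $\mathbf G_r\in\mathbb F_2^{n\times k}$. The word $\mathbf c_a$ is the concatenation, over $r\in\mathcal R$, of the $\pm1$ images of $\mathbf G_r(\mathbf p_a|_r)$. Its length $m=Dkn$ satisfies
$$64Ds/\epsilon^2\le m\le272Ds/\epsilon^2.$$

For an input $\mathbf y$, let $\Lambda_r$ be the set of $\mathbf u\in\mathbb F_2^k$ such that the $\pm1$ image of $\mathbf G_r\mathbf u$ has inner product at least $\epsilon n/2$ with block $r$ of $\mathbf y$. We regard its elements as assignments to the points of $r$, ordered lexicographically. Computing $\Lambda_r$ takes $n$ queries.

### 4.2 The List Decoder

> **Algorithm 1: List decoding from sampled lines**
>
> **Input:** query access to $\mathbf y$, a candidate label $(j_1,\dots,j_t)\in\{0,\dots,J\}^t$, and a point $v$ of the plane.
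>
> **Seed:** independent uniform lines $r_1,\dots,r_t\in\mathcal R$.
>
> 1. For each $i$ with $1\le j_i\le|\Lambda_{r_i}|$, declare the $j_i$-th element of $\Lambda_{r_i}$ an *anchor*.
> 2. Compute $\Lambda_r$ for the $D$ lines through $v$. An element *survives* if it agrees with every anchor on their common points.
>
> **Output:** the value at $v$ of the first surviving element, or $0$ if there is none.

A candidate consists of the outputs at the $s$ systematic positions. Thus $\ell=(t+D)n$ and $L=(J+1)^t$, as required.

**Proof of Proposition 4:** We first record a covering property. Suppose $\mathcal G$ contains at least a fraction $\mu/2$ of the lines of $\mathcal R$, and let $X$ count the lines of $\mathcal G$ through a uniform point. Then $X$ is a sum of $D$ pairwise independent indicators, one for each direction. Hence $\operatorname{Var}X\le\mathbb EX$ and $\mathbb EX\ge\mu D/2\ge1280$. Chebyshev's inequality gives
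$$\Pr(X\le1)\le\frac4{\mathbb EX}\le\frac1{320}.\tag{5}$$

*Coherence.* Let $a\ne0$. A line on which $\mathbf p_a$ vanishes contains no point of its support, and the support has density at least $1/5$. By (5), such lines form less than a fraction $\mu/2$ of $\mathcal R$.

On all other blocks, the entries of $\mathbf c_a$ are independent uniform signs. Their sum exceeds $\mu m/2$ in magnitude with probability at most $2e^{-\mu^2m/8}\le2e^{-s}$, where we used $\mu\ge\epsilon^2$. By a union bound and linearity, the coherence is at most $\mu$ with probability tending to one.

*Inner lists.* Linearly independent vectors have independent uniform images under $\mathbf G_r$. The probability that $\Lambda_r$ contains $\nu$ independent vectors for some input is therefore at most
$$2^n\,2^{k\nu}e^{-\nu\epsilon^2n/8}\le2^ne^{-\nu\epsilon^2n/16}\le(2/e)^n.$$
A union bound over the $Dk$ lines shows that, with probability tending to one, $|\Lambda_r|\le J$ for all lines and all inputs. Fix matrices with this property and with coherence at most $\mu$.

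*Decoding.* Suppose $\langle\mathbf y,\mathbf c_a\rangle\ge\epsilon m$. Call a line $r$ *correct* if $\mathbf p_a|_r\in\Lambda_r$. By averaging, at least a fraction $\epsilon/2\ge\mu/2$ of the lines are correct. Let $U$ be the set of points on at least two correct lines. By (5), at most $k^2/320\le s/20$ points lie outside $U$.

Given the seed, consider the label that selects $\mathbf p_a|_{r_i}$ when $r_i$ is correct and has $j_i=0$ otherwise. Under this label, true restrictions of $\mathbf p_a$ always survive. An error at $v\in U$ therefore requires a surviving element that is wrong at $v$.

Fix $r\in\mathcal R$ and $\mathbf u\in\Lambda_r$, and suppose $\mathbf u$ is wrong at exactly $q$ points of $r\cap U$. Through each of these points passes a correct line other than $r$, and these $q$ lines are distinct. Sampling any one of them eliminates $\mathbf u$. The expected number of errors in $U$ caused by $(r,\mathbf u)$ is thus at most
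$$q\Big(1-\frac q{Dk}\Big)^t\le q\,e^{-qt/(Dk)}\le\frac{Dk}t.$$
There are at most $DkJ$ such pairs, so the expected number of errors in $U$ is at most $D^2k^2J/t\le0.016s$. By Markov's inequality, with probability at least $2/3$ there are at most $s/20$ errors in $U$. The candidate is then within distance $s/10$ of $a$. $\square$

**Proof of Theorem 3(b):** Apply Proposition 4 with $\mu'=\min\{\mu,\epsilon\}$ and $\epsilon'=\min\{\epsilon,\sqrt{\mu'}\}$. These satisfy $\epsilon'^2\le\mu'\le\epsilon'$ and $\mu'\epsilon'^2=R^*$. A decoder of level $\epsilon'$ also has level $\epsilon$. $\square$

## 5 Conclusions

We determined, up to a logarithmic factor, the number of rows that a sign matrix needs in order to combine a given coherence with local detection of correlated columns. At the coherence and length proposed in [1], no change of code or local decoding rule can bring the detectable correlation below order $(K\log K)^{-1/2}$. Without a coherence constraint, the exponent $3$ of concatenated codes is optimal for local list decoding.

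The logarithmic gap remains open. The lower bounds also do not cover BP run long enough to become non-local, or decoders that are promised noiseless measurements of exactly sparse signals.

## Appendix: Proof of Lemma 1

Unless a law is indicated, expectations are over uniform $\mathbf y\in\{\pm1\}^m$. For $u\in\mathbb C$, write
$$P_a(u;\mathbf y)=\prod_{v=1}^m(1+u\theta c_{a,v}y_v)=\sum_{i\ge0}u^iP_{a,i}(\mathbf y),$$
where $P_{a,i}$ is real and has degree at most $i$ in $\mathbf y$. Put $p=\lceil30\lambda\rceil\le31\lambda$ and
$$F=\frac1{|A|}\sum_{a\in A}\sum_{i\le p}P_{a,i}.$$
We show that, for local tests, the weight $F^2$ behaves like a positive combination of the laws $W_{a,b}$ over good pairs.

For a pair $(a,b)$, define the polynomial
$$G_{a,b}(u,z)=\mathbb E\big[P_a(u;\mathbf y)P_b(z;\mathbf y)f(\mathbf y)\big]=\sum_{i,j}G^{ij}_{a,b}u^iz^j.$$
Then
$$\mathbb E[F^2f]=\frac1{|A|^2}\sum_{a,b\in A}\ \sum_{i,j\le p}G^{ij}_{a,b}.\tag{6}$$

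**Step 1: a bound for all pairs.** We have $\mathbb E|P_a(u;\mathbf y)|^2=(1+|u|^2\theta^2)^m$. By the Cauchy–Schwarz inequality, $|G_{a,b}(u,z)|\le e^{\theta^2\mu m}\le e^\lambda$ when $|u|=|z|=\sqrt\mu$. Cauchy's coefficient estimate gives $|G^{ij}_{a,b}|\le e^\lambda\mu^{-(i+j)/2}$. Since $\mu^{-1/2}\ge2$,
$$\sum_{i,j\le p}|G^{ij}_{a,b}|\le4e^\lambda\mu^{-p}.\tag{7}$$

**Step 2: a bound for good pairs.** We claim that every good pair satisfies
$$|G_{a,b}(u,z)|\le e^{12\lambda}\qquad\text{for }|u|=|z|=2.\tag{8}$$
By averaging, it suffices to consider a deterministic decision tree of depth at most $d$ that never rereads an entry. A leaf $\xi$ fixes values $\xi_v$ on a set $B_\xi$ of at most $d$ positions. Averaging over the remaining positions gives
$$G_{a,b}(u,z)=\sum_{\xi\text{ accepting}}\beta_\xi\prod_{v\notin B_\xi}(1+uz\theta^2c_{a,v}c_{b,v}),$$
where
$$\beta_\xi=\prod_{v\in B_\xi}\tfrac12(1+u\theta c_{a,v}\xi_v)(1+z\theta c_{b,v}\xi_v).$$

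At each internal node, the factors on the two outgoing edges have absolute values summing to at most $1+4\theta^2$, by Cauchy–Schwarz. Induction on the depth gives
$$\sum_\xi|\beta_\xi|\le(1+4\theta^2)^d\le e^{4\theta^2d}.$$

Because the pair is good, $\big|\sum_{v\notin B_\xi}c_{a,v}c_{b,v}\big|\le\mu m+d$. Every complex $\zeta$ satisfies $|1+\zeta|\le\exp(\operatorname{Re}\zeta+|\zeta|^2/2)$. Hence
$$\Big|\prod_{v\notin B_\xi}(1+uz\theta^2c_{a,v}c_{b,v})\Big|\le\exp\big(4\theta^2(\mu m+d)+8\theta^4m\big).$$
As $\theta^2\le\mu$, the product of the last two bounds is at most $\exp(12\theta^2\mu m+8\theta^2d)\le e^{12\lambda}$. This proves (8).

Cauchy's estimate now gives $|G^{ij}_{a,b}|\le e^{12\lambda}2^{-i-j}$. Summing over the terms with $\max(i,j)>p$, we obtain
$$\Big|G_{a,b}(1,1)-\sum_{i,j\le p}G^{ij}_{a,b}\Big|\le4e^{12\lambda}2^{-p}.\tag{9}$$

**Step 3: comparison with the superpositions.** For $c,c',y\in\{\pm1\}$,
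$$(1+\theta cy)(1+\theta c'y)=(1+\theta^2cc')\Big(1+\frac{\theta(c+c')}{1+\theta^2}\,y\Big).$$
Therefore
$$G_{a,b}(1,1)=Z_{a,b}\,\mathbb E_{W_{a,b}}f,\qquad Z_{a,b}=\prod_v(1+\theta^2c_{a,v}c_{b,v}).$$
Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, every good pair has $Z_{a,b}\ge e^{-\theta^2\mu m-\theta^4m}\ge e^{-2\lambda}$. Define
$$M(f)=\frac1{|A|^2}\sum_{\substack{a,b\in A\\(a,b)\text{ good}}}Z_{a,b}\,\mathbb E_{W_{a,b}}f.$$
At least half of the pairs are good, so $M(1)\ge e^{-2\lambda}/2$. By hypothesis, $M(f)\ge\alpha M(1)$.

In (6), apply (9) to the good pairs and (7) to the bad ones. Using $30\lambda\le p\le31\lambda$ and $\mu\le1/4$, we find
$$\big|\mathbb E[F^2f]-M(f)\big|\le4e^{12\lambda}2^{-p}+4e^\lambda\mu^{40\lambda-p}\le8e^{-8.7\lambda}\le\frac{\alpha M(1)}{10}.\tag{10}$$
The last step uses $\alpha M(1)\ge e^{-3\lambda}/2$ and $16e^{-5.7}<1/10$. The same estimate holds for the constant test $f=1$. Consequently,
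$$\mathbb E[F^2f]\ge0.9\,\alpha M(1),\qquad0<\mathbb EF^2\le1.1\,M(1).$$

**Step 4: the accepted set is large.** Let $E=\{\mathbf y:f(\mathbf y)>\alpha/2\}$. Since $f\le\alpha/2+\mathbf 1_E$, Step 3 gives
$$\mathbb E[F^2\mathbf 1_E]\ge\Big(\frac{0.9}{1.1}-\frac12\Big)\alpha\,\mathbb EF^2\ge0.3\,\alpha\,\mathbb EF^2.$$
On the other hand, Cauchy–Schwarz and Theorem 2 give
$$\mathbb E[F^2\mathbf 1_E]\le3^p\,\mathbb EF^2\,\sqrt{\Pr(E)}.$$
Hence $\Pr(E)\ge0.09\,\alpha^2\,9^{-31\lambda}\ge e^{-73\lambda}$. $\square$
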